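# COMPLETE FAMILIES OF UNDOMINATED ALLOCATIONS VIA RANDOM OVERLAPS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A separable return is to be maximized over $n$ activities, each of which can absorb an integer cost of at most $\Delta$. Concavity is not assumed. A randomized procedure is given that generates a complete family of undominated allocations, and so solves the problem for every budget, in $O(n\Delta^2\log^3(n\Delta))$ expected operations. For integer returns, a $(\max,+)$ convolution algorithm with exponent $\rho$ lowers the power of $\Delta$ to $1+\rho/2$. The family can be written out incrementally, with $O(\log^2(n\Delta))$ changes per budget on average.

## 1. Introduction

Fox [8] showed that marginal analysis generates undominated allocations. It generates a complete family when the returns are concave and strictly increasing and the unit costs are equal. Otherwise it can leave gaps, and filling them by dynamic programming takes time quadratic in the number of activities.

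We drop both concavity and equality of costs, and assume instead that each activity has integer costs of at most $\Delta$. We obtain a complete family in expected time nearly linear in the number of activities (Theorems 1 and 2). Each member comes from a cheaper member by few changes on average (Theorem 4). The method is to divide the activities into two parts that overlap in a small random set, and to combine only those partial allocations that spend the same amount on the overlap.

## 2. Problem

$$(*)\qquad \max\{\phi(x): x_j\in D_j,\ C(x)\le M\},\qquad \phi(x)=\sum_{j=1}^n\phi_j(x_j),\quad C(x)=\sum_{j=1}^n x_j .$$

Here $n\ge2$, $0\in D_j\subseteq\{0,\dots,\Delta\}$, $|D_j|\ge2$, and each $\phi_j$ is an arbitrary real function given by a table. Thus a level of an activity is named by its cost. Unequal or nonlinear integer costs are covered by keeping the best level at each cost. Put

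$$\Delta_j=\max D_j,\qquad S=\sum_j\Delta_j,\qquad\text{so that } n\le S\le n\Delta .$$

An allocation $x$ is *undominated* if no $y$ has $C(y)\le C(x)$ and $\phi(y)\ge\phi(x)$ with one inequality strict. A *complete family* has one member for each pair $(C(x),\phi(x))$ attained by an undominated allocation. It solves $(*)$ for every $M$.

We count as one operation an addition, subtraction or comparison of returns. The same holds for a standard operation, including a random draw, on integers of $O(\log(n\Delta))$ bits. The restriction of $x$ to a set $W$ of activities is written $x_W$. Throughout,

$$K=n\Delta+1,\qquad L=\max\{8,\lceil\log_2n\rceil\},\qquad d=\lceil 8L\ln K\rceil .$$

## 3. Procedure

1. For each $j$ and $c\in D_j$, draw $r_j(c)$ independently and uniformly from $\{1,\dots,84K^4\}$. The *score* of an allocation $x$ on a set $J$ is the pair
$$\psi(x)=\sum_{j\in J}\bigl(\phi_j(x_j),\,r_j(x_j)\bigr).$$
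Scores are compared lexicographically.

2. Build a binary tree of sets of activities, with root $\{1,\dots,n\}$. If a node $J$ has $k\ge2$ elements, partition it uniformly at random into $A,Z,B$ with
$$|Z|=\lfloor k/L\rfloor,\qquad |A|=\lceil (k-|Z|)/2\rceil .$$
Its children are $J_1=A\cup Z$ and $J_2=B\cup Z$.

3. Give each leaf $\{j\}$ a table listing the levels in $D_j$. Perform steps 4 and 5 at the other nodes, children before parents.

4. Compute the cost and score on $Z$ of every entry in the two children's tables. Let $X_z$ and $Y_z$ be the entries of the first and second table whose cost on $Z$ is $z$.

5. For each $z$ and each $(x,y)\in X_z\times Y_z$, consider the allocation $(x_A,y)$ on $J$. Its cost is $C(x)+C(y)-z$ and its score is $\psi(x)-\psi(x_Z)+\psi(y)$. For each cost, enter the pair of highest score in the table of $J$. If two pairs share the highest score for some cost, return to step 1.

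6. Scan the root table by increasing cost. Keep each entry whose return exceeds all earlier returns.

An entry is stored as its cost, its score and two pointers. Step 4 uses the following *pass*, which finds the cost and score on a given set $W\subseteq J$ for all entries at a node $J$. Make a pass at the first child with $W\cap A$, make one at the second child with $W\cap J_2$, and add the results along the pointers. At a leaf the answer is immediate. A pass visits each table below $J$ once.

## 4. Variant 1

The $(\max,+)$ convolution of sequences $u,v$ has terms $\max_i[u(i)+v(t-i)]$. Suppose that the returns are integers and that sequences of length $\Delta$ can be convolved in $O(\Delta^\rho)$ operations, where $1\le\rho\le2$. Encode a score $(a,b)$ as the integer $(84nK^4+1)a+b$; this preserves sums and order.

Modify step 5 for those $z$ such that $|X_z||Y_z|>d^2\Delta^\rho$ and the costs within each of $X_z$ and $Y_z$ differ by at most $d\Delta$. Cut each of these two cost ranges into $d+1$ pieces of $\Delta$ consecutive integers. A piece of $X_z$ gives a sequence $u(0),\dots,u(\Delta-1)$ of scores $\psi(x_A)$, and a piece of $Y_z$ gives a sequence $v$ of scores $\psi(y)$. Missing terms are set to a large negative integer, and results that use them are discarded.

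For each pair of pieces, convolve $\Delta v$ with $\Delta u(i)+i$, and again with $\Delta u(i)+\Delta-1-i$. The remainders modulo $\Delta$ identify the largest and the smallest maximizing index for each term. Only the pairs so identified are submitted to step 5, each of them once.

## 5. Variant 2

Let $x^0=0,x^1,x^2,\dots$ be the members kept in step 6, by increasing cost. They may be written out incrementally as follows.

Put $h=\lceil\log_2n\rceil$. For $0\le\ell\le h$, let $R_\ell$ contain each activity independently with probability $2^{-\ell}$, and let $R_{h+1}$ be empty. For $i\ge1$, let $\ell(i)$ be the least $\ell$ for which an earlier member has the same cost on $R_\ell$ as $x^i$. Call the first such member the *predecessor* of $x^i$. Report the predecessor, and the levels of $x^i$ in the activities where the two differ. Each such activity counts as one *change*.

## 6. Overlap Analysis

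An allocation on $J$ is called *best* if it has the highest score among allocations on $J$ of the same cost. The set $J$ is *untied* if the best allocation is unique for every attainable cost.

**Lemma 1.** Let $W\subseteq J$.

(a) The restriction to $W$ of a best allocation on $J$ is best.

(b) If $J$ is untied, two best allocations on $J$ with the same cost on $W$ coincide on $W$.

**Proof.** If $x_W$ were not best, replacing it would raise the score of $x$ at the same cost. This proves (a). In (b), the restrictions $x_W$ and $x'_W$ have the same score by (a). Putting $x'_W$ in place of $x_W$ gives a best allocation of cost $C(x)$, which must be $x$. ||

**Lemma 2.** Suppose that the children of $J$ are untied and that their tables list exactly their best allocations. Then step 5 restarts if and only if $J$ is not untied. If it does not restart, the table of $J$ lists exactly the best allocations on $J$, and each entry points to its own restrictions to $J_1$ and $J_2$.

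**Proof.** Let $w$ be best on $J$. By Lemma 1(a), its restrictions to $J_1$ and $J_2$ are in the two tables. They have the same cost on $Z$, so step 5 considers them, and they produce $w$.

Different pairs produce different allocations. Indeed, $(x_A,y)$ determines $y$ and hence $z$. It therefore determines $C(x)=C(x_A)+z$, and the first table has only one entry of that cost. Thus, for each cost, the pairs of highest score correspond one to one with the best allocations. ||

Leaves are untied. By induction, a run reaches step 6 exactly when every node is untied, and all its tables are then correct.

**Lemma 3.** The subtree at a node of size $k$ has fewer than $42k$ nodes, and their sizes total $O(kL)$. A run reaches step 6 with probability at least $1/2$.

**Proof.** For $k\ge3$, a child has size at most $(k+k/8+1)/2\le3k/4$. For $k=2$ it has size 1. The depth is therefore at most $\log_{4/3}n\le3L$.

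The sizes of the two children total at most $1+1/L$ times that of their parent. Hence the nodes at any one depth of the subtree, together with the leaves above that depth, have total size at most $k(1+1/L)^{3L}<21k$. In particular there are fewer than $21k$ leaves. The first assertion follows.

We now use the isolation lemma [13]. If each of $g$ elements receives an independent uniform weight in $\{1,\dots,R\}$, then a fixed nonempty family of subsets has a unique heaviest member with probability at least $1-g/R$. Take as elements the pairs $(j,c)$, so that $g\le nK$. Take as the family the allocations of highest return for a given node and cost. The tree is independent of the $r_j(c)$. So the probability of a tie at some node and cost is at most
$$\frac{42n\cdot K\cdot nK}{84K^4}\le\frac12 .\ ||$$

**Lemma 4.** Let $J_i$ be a child of a node with overlap $Z$. With probability at least $1-K^{-2}$ the following holds. If $J_i$ is untied, then any two best allocations on $J_i$ with the same cost on $Z$ differ in at most $d$ activities, and hence differ in cost by at most $d\Delta$.

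**Proof.** Let the parent $J$ have size $k$. If $k<L$, then $k\le d$ and there is nothing to prove. Otherwise $|Z|\ge k/(2L)\ge|J_i|/(2L)$.

Condition on the $r_j(c)$ and on the sets $J$ and $J_i$, and suppose that $J_i$ is untied. This fixes the best allocations on $J_i$, of which there are at most $K$. The overlap $Z$ is still a uniformly random subset of $J_i$ of its prescribed size.

If two of these allocations differ in more than $d$ activities, the probability that $Z$ misses all those activities is at most
$$(1-|Z|/|J_i|)^d\le e^{-d/(2L)}\le K^{-4}.$$
Thus, except with probability $K^{-2}$, every such pair differs somewhere on $Z$. By Lemma 1(b), its two costs on $Z$ then differ. ||

**Theorem 1.** For the problem of Section 2, the procedure generates a complete family of undominated allocations in
$$O\bigl(n\Delta^2\log^3(n\Delta)\bigr)$$
expected operations. Its output is always correct. Any member can be read from the pointers in $O(n)$ operations.

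**Proof.** By Lemma 2, the root table contains an allocation of highest return for every attainable cost. Step 6 therefore selects a complete family. Reading one member visits each of the $O(n)$ nodes at most once.

Consider one run and a node of size $k$. Step 5 is reached only if both children are untied. In the event of Lemma 4, each $X_z$ then has at most $d\Delta+1$ entries, because its entries have distinct costs. So the number of pairs is
$$\sum_z|X_z||Y_z|\le(d\Delta+1)\sum_z|Y_z|\le(d\Delta+1)(k\Delta+1).$$
Outside that event there are at most $K^2$ pairs, which adds at most 1 to the expectation. Summing over the nodes by Lemma 3, step 5 takes $O(ndL\Delta^2)$ expected operations.

The passes in step 4 take $O(kL\Delta)$ operations at a node of size $k$, and so $O(nL^2\Delta)$ in all. The remaining steps take no more. Runs are independent and each succeeds with probability at least $1/2$, so restarting at most doubles the expected work. Finally, $dL=O(\log^3(n\Delta))$. ||

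Bellman's recursion [3] takes $O(n^2\Delta^2)$ operations for this problem. Merging undominated lists two at a time goes back to Kettelle [12]. Random division into disjoint parts is used for the knapsack problem by Bringmann and Cassis [4] and by He and Xu [9]. Applied here, it locates the cost of a half to within roughly $\sqrt n\,\Delta$ and gives roughly $n^{3/2}\Delta^2$ operations. In Lemma 4, the cost on the overlap locates it to within $d\Delta$.

Zhou [15] studies the present problem under the name multiple-sequence $(\min,+)$ convolution, and Pawlewicz [14] studies the multiple-choice knapsack problem with small weights. We know of no earlier algorithm for all budgets and arbitrary returns whose running time is $n\Delta^2$ up to logarithms.

Lemma 1(a) is the principle of optimality. Separating distant vectors by sampling coordinates is also standard; see Indyk and Motwani [10]. What we believe to be new is to let the two parts overlap and to match their tables by the cost on the overlap.

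**Theorem 2.** Suppose in addition that the returns are integers of absolute value at most $V$. Suppose that integers polynomially bounded in $n\Delta V$ take unit time to handle, and that sequences of $\Delta$ such integers can be convolved in $O(\Delta^\rho)$ operations, $1\le\rho\le2$. Then Variant 1 generates a complete family in
$$O\bigl(n\Delta^{1+\rho/2}\log^3(n\Delta)\bigr)$$
expected operations.

**Proof.** For a modified $z$, each pair in $X_z\times Y_z$ belongs to exactly one pair of pieces. For each cost, a pair of pieces submits one of its highest-scoring pairs, and submits two if it has more than one. Step 5 therefore keeps the same entries and detects the same ties as before. All integers used are polynomially bounded in $n\Delta V$.

Suppose that the event of Lemma 4 holds for both children of a node of size $k$. Apart from reading the lists, the work for a given $z$ is of order
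$$\min\{|X_z||Y_z|,\ d^2\Delta^\rho\}\le d\Delta^{\rho/2}\sqrt{|X_z||Y_z|}\le d\Delta^{\rho/2}(|X_z|+|Y_z|).$$
The sum over $z$ is $O(dk\Delta^{1+\rho/2})$. The exceptional event has probability at most $2K^{-2}$ and costs $O(K^2)$. Sum over nodes and runs as in Theorem 1. ||

Alman and Vassilevska Williams [1] showed that exponents $\rho<2$ exist. Zhou [16] obtains $\rho=1.961$ for polynomially bounded integers; see also [6, Section 1]. So when $n$ and $V$ are polynomially bounded in $\Delta$, the expected work is $O(n\Delta^{1.981})$. If a convolution routine that may err is used, Variant 1 inherits its errors.

Some dependence on convolution cannot be avoided.

**Theorem 3.** Let $u_i,v_i$, $i=1,\dots,q$, be sequences indexed by $\{0,\dots,\Delta\}$ with values in $[0,V]$. All $q$ convolutions of $u_i$ with $v_i$ can be read from a complete family for one problem with $2q$ activities, using $O(q\Delta)$ further operations.

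**Proof.** Put $\lambda_i=(q-i+1)(2V+1)$. Give the $i$th pair of activities the returns $\lambda_ic+u_i(c)$ and $\lambda_ic+v_i(c)$, for $0\le c\le\Delta$. Adding a unit anywhere raises the return. Moving a unit from a later pair to an earlier one raises it by at least $(2V+1)-2V$. So an optimal allocation spends its whole budget and fills the pairs in order.

For $0\le t\le2\Delta$, the optimum at budget $2\Delta(i-1)+t$ is therefore the known return of the first $i-1$ pairs, plus $\lambda_it$, plus term $t$ of the $i$th convolution. ||

Thus an $O(n\Delta^\gamma)$ algorithm for our problem gives a convolution algorithm with exponent $\gamma$. We do not know whether $1+\rho/2$ in Theorem 2 can be lowered to $\rho$.

**Theorem 4.** For the problem of Section 2, the expected total number of changes in Variant 2 is at most
$$10\,S\,(\lceil\log_2n\rceil+1)\ln(S+1)+1 .$$
They can be listed within the time bound of Theorem 1, or that of Theorem 2 under its hypotheses.

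**Proof.** Fix a successful run. There are at most $S+1$ members. The probability that two members differing in more than $5\cdot2^\ell\ln(S+1)$ activities agree on $R_\ell$ is at most $(S+1)^{-5}$. Since $h\le S$, this happens for some pair and some $1\le\ell\le h$ with probability at most $(S+1)^{-2}$. There are never more than $nS$ changes, so this event adds at most 1 to the expectation.

Outside that event, Lemma 1(b) shows that $x^i$ differs from its predecessor in at most $5\cdot2^{\ell(i)}\ln(S+1)$ activities. The bound also holds when $\ell(i)=h+1$, since $n\le2^h$.

Members have distinct costs, so $\ell(i)\ge1$. The members with $\ell(i)=\ell$ have distinct positive costs on $R_{\ell-1}$, because each differs in that cost from all earlier members, including $x^0$. Their number is at most $\sum_{j\in R_{\ell-1}}\Delta_j$, whose expectation is $2^{1-\ell}S$. Each $\ell=1,\dots,h+1$ thus contributes at most $10S\ln(S+1)$ expected changes.

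One pass for each $R_\ell$ and an array of first occurrences give all predecessors in $O(n\Delta L^2)$ operations. To list the differences between two members, follow their pointers together, stopping wherever they reach the same entry. By Lemma 2, the entries reached are the restrictions of the two members. So the search continues only through nodes that contain a changed activity.

By symmetry and Lemma 3, a fixed activity lies in $O(L)$ nodes in expectation. When the root is untied, the members and their predecessors depend only on the $r_j(c)$ and the $R_\ell$, which are independent of the tree. Conditioning on success at most doubles an expectation. The searches therefore take $O(LS\log^2S)$ expected operations. ||

Theorem 4 is akin to the short spanning trees that Chazelle and Welzl [5] obtain for set systems of bounded VC dimension. Here the bound on the number of restrictions comes from Lemma 1(b).

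## 7. Unequal and Concave Activities

Activities with small ranges need not be charged a full $\Delta$.

**Corollary 1.** For the problem of Section 2, a complete family can be generated in $O(S\Delta\log^3S)$ expected operations.

**Proof.** Collect activities into a block until their $\Delta_j$ total at least $\Delta$, and then start a new block. There are at most $S/\Delta+1$ blocks, each of total range less than $2\Delta$. Bellman's recursion finds the highest return for each cost in a block, with pointers, in $O(\Delta^2)$ operations. If there is more than one block, treat the blocks as activities and apply Theorem 1. ||

For the concave activities of [8], only the marginal cost has to be bounded. Call an activity *concave* if it has levels $0,\dots,u_j$, its marginal returns are nonincreasing, and its marginal costs are nondecreasing integers in $\{1,\dots,\Delta\}$. Level 0 costs nothing.

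**Corollary 2.** Corollary 1 remains valid when concave activities are present, with $S$ the largest total cost. Moreover, there is a complete family in which each member after the first is obtained from a cheaper member, with $O(S\log^2S)$ changes in all. Here every unit added to or removed from a concave activity counts as a change.

**Proof.** Replace each increment of a concave activity by an activity with two levels. An original allocation gives a set of increments with the same cost and return. Conversely, counting the chosen increments of each activity gives an original allocation with no greater cost and no smaller return. So the two problems have the same undominated pairs of cost and return.

Changing one increment changes one count by one unit. Apply Corollary 1 and Theorem 4 to the new problem. ||

Equal unit costs can be scaled to $\Delta=1$, and we recover the complete family of [8] with logarithmic overhead. When all activities are concave, essentially $S\Delta$ operations were already known to suffice; see Kellerer and Pferschy [11] and Axiotis and Tzamos [2]. Their method sorts the increments of equal cost, which depends on concavity. The bound on changes appears to be new in the concave case too, where the proximity theorem of Eisenbrand and Weismantel [7] gives $O(\Delta)$ changes per member.

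The predecessor cannot always be the immediately preceding member. Take two activities with unit costs $2k-1$ and $2k+1$, at most $4k$ units of each, and return equal to cost. Then $S=16k^2$. Every integer from $4k^2$ to $8k^2-4k$ is attainable and is the cost of an undominated allocation. Raising the cost by 1 requires changes $a,b$ with
$$2k(a+b)+(b-a)=1 .$$
Here $a+b$ is odd, so $|a|+|b|\ge|b-a|\ge2k-1$. Passing from each member to the next thus takes $\Omega(S^{3/2})$ unit changes.

## 8. Several Constraints

Let there be a fixed number $m$ of resources. A level is now a cost vector in $\{0,\dots,\Delta\}^m$, and costs are compared coordinatewise.

**Theorem 5.** For fixed $m$ and arbitrary separable returns, a complete family can be generated in
$$O\bigl(n^m\Delta^{2m}\log^{2m+1}(n\Delta)\bigr)$$
expected operations.

**Proof.** Use the procedure with $K=(n\Delta+1)^m$, and let $z$ be the cost vector on $Z$. Lemmas 1 to 4 hold with the same proofs, the last one in each coordinate. A table at a node of size $k$ has at most $(k\Delta+1)^m$ entries. In the event of Lemma 4, $|X_z|\le(d\Delta+1)^m$.

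By Lemma 3, the sum of $k^m$ over the nodes is $O(n^mL)$. Step 5 therefore takes $O(n^mLd^m\Delta^{2m})$ expected operations. Each table is visited in $O(L)$ passes, so step 4 takes no more.

In step 6, use running maxima in each coordinate to compute the highest return $g(t)$ at cost at most $t$. Keep the entry of cost $t$ exactly when its return exceeds $g(t-e_i)$ for every $i$ with $t_i>0$, where $e_i$ is the $i$th unit vector. This takes $O(K)$ operations. ||

Bellman's recursion takes $O(n^{m+1}\Delta^{2m})$ operations for the same table.

## 9. Application

In the flyaway-kit problem of [8, Section 9], all spares of a given part weigh the same, and each is worth no more than the one before. Suppose instead that part $j$ can be fitted only with a tool of weight $t_j$. Carrying $s\ge1$ spares then weighs $t_j+c_js$. The marginal costs are no longer nondecreasing, and the increments cannot be treated as independent items.

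If the weights are integers and each part, with its tool, is limited to weight $\Delta$, this is an instance of Section 2. Theorem 1 gives a kit of least expected stockout cost for every weight limit, in $O(n\Delta^2\log^3(n\Delta))$ expected operations altogether.
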